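# Identifying Temporal Causal Representation under Lossy Generation Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The CaRiNG theorem of Chen et al. (2024) studies latent causal dynamics whose current value can be computed from a window of observations. For latent variables with a positive density, this forces the observed dimension to be at least the latent dimension. We prove a nonparametric identifiability theorem without this requirement. It suffices that each latent state can be approximately located after some history, however rare, and that the law of the future observations stably determines the law of the state. Under a weakened sufficiency condition, the latent dimension, the transition, the mixing function and the posterior of the latent variables are then identified up to one fixed permutation and component-wise transformation. The conditions hold for explicit systems with a scalar observation and arbitrarily many latent variables, and for a Baire-generic transition under every proper mixing function. When the latent variables can be computed from a window, we remove the dependence of the conclusion on context. We also show by example that the original theorem needs an additional hypothesis under time-delayed mixing.

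## 1 Introduction

Videos, climate records and sensor streams are partial views of systems that evolve by causal mechanisms. Temporal causal representation learning asks whether the distribution of such data determines the variables of the system and their relations.

Nonlinear Independent Component Analysis (ICA) answers this question when the mixing function is invertible and the conditional latent distributions vary enough (Hyvärinen et al., 2019; Yao et al., 2022). Chen et al. (2024) replaced invertibility by a contextual encoder $z_t=m(x_{t-\mu:t})$. Later work admits noisy observations, provided that distinct states emit distinct distributions (Fu et al., 2026; Li et al., 2025). It also admits partial measurements, provided that the whole state is sometimes visible (Gao & Sick, 2026).

However, none of these results covers a fixed projection from three dimensions to two. Such a projection sends distinct states to the same observation and never shows the whole state. It also has no contextual encoder, because the past cannot reveal noise that has only just entered the system (Lemma 1).

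In this paper we identify the model without computing its latent variables. Each observed history gives a predictive law for the future, which is a mixture of the laws attached to individual states. If rare histories bring these mixtures close to every pure state, the data determine the state space. A joint diagonalization argument then separates its components.

**The main contributions** are as follows.

- **Lossy mixing.** Theorem 1 gives component-wise identifiability for any observed dimension $d$, latent dimension $n$ and time lags, with no encoder. To our knowledge it is the first such result for nonparametric stochastic dynamics with deterministic mixing and $d<n$. Propositions 3–5 verify its hypotheses, including cases with $d=1$.
- **Weaker sufficiency.** The usual linear independence of $2n+1$ functions is reduced to that of $n+3$ functions at a time. The corresponding condition with $n+2$ functions is not enough.
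- **Contextual encoders.** Theorem 2 gives a context-free conclusion in the setting of Chen et al. It strictly extends their theorem for instantaneous mixing. For time-delayed mixing it repairs their theorem, to which Proposition 1 is a counterexample.

## 2 Problem Setup

### 2.1 Lossy Temporal Generative Process

Fix a mixing lag $r\ge0$ and a transition lag $\tau\ge1$, and let $L=\max(r,\tau)$. We write $z_{a:b}=(z_a,\dots,z_b)$ in chronological order and call $s_t=z_{t-L+1:t}$ the *state*. A *model* $\mathcal M$ generates $z_t\in\mathbb R^n$ and $x_t\in\mathbb R^d$ by

$$
\underbrace{x_t=g(z_{t-r:t})}_{\text{mixing, } t>r},\qquad
\underbrace{p(z_t\mid z_{1:t-1})=\prod_{k=1}^n p_k(z_{kt}\mid s_{t-1})}_{\text{transition, } t>L}. \tag{1}
$$

The transition uses only the last $\tau$ entries of $s_{t-1}$. This is the process of Chen et al., with $z_{kt}=f_k(s_{t-1},\epsilon_{kt})$ described by its conditional density.

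Let $\eta_k(u,s)=\log p_k(u\mid s)$, with primes denoting derivatives in $u$. In every model we require that:

- $g$ is continuous;
- the initial state $s_L$ has a positive density;
- $\eta_k,\eta_k',\eta_k''$ are finite and jointly continuous.

Each $z_{1:t}$ then has full support. Hence an almost sure identity between continuous functions of $z_{1:t}$ holds everywhere.

Let $Q_s$ be the law of $(x_{r+1},x_{r+2},\dots)$ when $s_L=s$. For a law $\nu$ on states, put $\nu Q=\int Q_s\,\nu(ds)$. Scheffé's lemma shows that $s\mapsto Q_s$ is weakly continuous, and therefore so is $\nu\mapsto\nu Q$. For $t\ge L$, the Markov property gives

$$
\operatorname{Law}(y_t\mid z_{1:t})=Q_{s_t},\qquad y_t:=(x_{t-L+r+1},x_{t-L+r+2},\dots). \tag{2}
$$

### 2.2 Identification of the Latent Causal Process

Hats refer to an estimated model $\hat{\mathcal M}$ of the form (1). It has the same lags, but its dimension $\hat n$ may differ from $n$.

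**Definition 1 (Component-wise Equivalence).** Two models are *observationally equivalent* if they give the same law to $(x_t)_{t>r}$. They are *conjugate* by a homeomorphism $h:\mathbb R^{\hat n}\to\mathbb R^n$ if

$$
\hat g(a_0,\dots,a_r)=g(h(a_0),\dots,h(a_r)),\qquad h_*\hat p(\cdot\mid\hat s)=p(\cdot\mid h(\hat s)) \tag{3}
$$

for all arguments. Here $h_*$ is the push-forward, and $h$ acts on each entry of $\hat s$. The models are *component-wise equivalent* if moreover $h_k(\hat z)=T_k(\hat z_{\pi(k)})$ for a permutation $\pi$ and homeomorphisms $T_k$ of $\mathbb R$.

Neither $\pi$ nor $T_k$ may depend on time or context. Component-wise equivalent models therefore have the same time-delayed causal graph, up to relabeling.

### 2.3 Illustrations of the Problem Setup

**What an encoder excludes.** A *contextual encoder* is a continuous map $m$ with $z_t=m(x_{t-\mu:t})$ almost surely for all $t>\mu+r$.

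**Lemma 1 (Encoders Exclude Dimension Loss).** If a model has a contextual encoder, then $z\mapsto g(c,z)$ is injective for every $c\in\mathbb R^{nr}$. In particular $d\ge n$.

*Proof.* The identity $z_t=m(x_{t-\mu:t})$ holds for every latent path. With $z_{1:t-1}$ fixed, it expresses $z_t$ as a function of $g(z_{t-r:t-1},z_t)$. By invariance of domain, there is no continuous injection $\mathbb R^n\to\mathbb R^d$ when $d<n$. ∎

**What can still be identified.** Suppose a sensor reports only the distance $x_t=|z_t|$ to a randomly moving particle. After any history, a whole sphere of positions remains possible. The appropriate target is then the model itself, together with the conditional law of the trajectory given the readings.

## 3 Identifiability Theory

We first treat lossy generation, then models with a contextual encoder, and finally the need for each assumption. The proofs are in Appendix A1.

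### 3.1 Identifiability under Lossy Generative Process

**Theorem 1 (Identifiability under Lossy Generative Process).** Let $\mathcal M$ and $\hat{\mathcal M}$ be observationally equivalent, with arbitrary $d,n,\hat n\ge1$. Assume the following.

- *(Weak recoverability)* In each model, for every nonempty open set $U$ of states and every $\varepsilon>0$, there are a time $t>L$ and an event $E$ determined by $x_{r+1:t}$ such that
$$P(E)>0,\qquad P(s_t\in U\mid E)>1-\varepsilon.$$
- *(Observability)* In each model, $\nu\mapsto\nu Q$ is injective, and a family of laws $\nu$ is tight whenever the corresponding laws $\nu Q$ are tight.
- *(Pairwise sufficiency)* In $\mathcal M$, for every $z\in\mathbb R^n$ and all $k\ne l$, the following $n+3$ functions of $s$ are linearly independent:
$$1,\quad \eta_1'(z_1,s),\dots,\eta_n'(z_n,s),\quad \eta_k''(z_k,s),\quad\eta_l''(z_l,s). \tag{4}$$

Then $\hat n=n$, and the models are component-wise equivalent through a map $h$. Moreover, the joint law of $(h(\hat z_t))_t$ and $(x_t)_t$ under $\hat{\mathcal M}$ equals that of $(z_t)_t$ and $(x_t)_t$ under $\mathcal M$.

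In particular, $h$ carries the estimated posterior of the latent trajectory to the true one.

An encoder implies weak recoverability, because $E=\{s_t\in U\}$ is then determined by the observations for large $t$. Weak recoverability asks only for approximate knowledge, on events of arbitrarily small probability. The tightness clause of observability is automatic if $g$ is proper, meaning that $|g(a)|\to\infty$ as $|a|\to\infty$.

The sufficiency assumption of Chen et al. implies that all $2n+1$ functions $1,\eta_k',\eta_k''$ are linearly independent. Indeed, differentiating a linear relation in the oldest lag gives a vector orthogonal to all of their vectors $\mathbf v_{lt}$, and these span $\mathbb R^{2n}$.

Condition (4) is strictly weaker for every $n\ge3$. To see this, consider the Gaussian transitions

$$
\eta_k(u,s)=-\tfrac12\lambda_k(s)u^2+\xi_k(s)u+\text{const}(s). \tag{5}
$$

Take $\lambda_k=\alpha_0+k\alpha_1$, where $\alpha_0,\alpha_1>0$ and $1,\alpha_0,\alpha_1,\xi_1,\dots,\xi_n$ are linearly independent continuous functions. Then (4) holds, although the $2n+1$ functions span a space of dimension only $n+3$.

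### 3.2 Identifiability with a Contextual Encoder

When encoders exist, observability can be replaced by a pointwise condition on the true model alone.

**Theorem 2 (Context-Free Identifiability).** Let $\mathcal M$ and $\hat{\mathcal M}$ be observationally equivalent, with contextual encoders $m$ and $\hat m$. Assume that $\mathcal M$ satisfies pairwise sufficiency and

- *(Lag relevance)* $Q_s\ne Q_{s'}$ whenever distinct states $s,s'$ differ only in their oldest entry.

Then the models are component-wise equivalent through a map $h$, and $m(x_{t-\mu:t})=h(\hat m(x_{t-\mu:t}))$ almost surely for all $t>\mu+r$.

Lag relevance is automatic when $r=0$. When $\tau>r$, it holds if changing only the oldest entry of $s$ always changes $p(\cdot\mid s)$.

For $r=0$, this contains Theorem 1 of Chen et al. under weaker sufficiency and smoothness assumptions. For $r>0$, an additional hypothesis is unavoidable.

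**Proposition 1 (Failure under Time-Delayed Mixing).** For $n=d=4$, $r=1$ and $\tau=2$, there are two observationally equivalent models with smooth densities, mixing functions and encoders such that:

- the true model satisfies the sufficiency assumption of Chen et al. for each index $l$;
- with the entire past held fixed, $\hat z_t$ is not a permuted component-wise function of $z_t$.

### 3.3 Necessity of the Assumptions

**Proposition 2.** Theorem 1 becomes false if either weak recoverability or observability is omitted. It also becomes false if $\eta_l''$ is removed from (4).

## 4 Identifiable Model Classes

We now show that the hypotheses of Theorem 1 are compatible with severe information loss. The proofs are in Appendix A2.

**Generic transitions.** Let $\mathcal P$ be the set of all transitions allowed in Section 2.1. Give it the topology of locally uniform convergence of $\eta_k,\eta_k',\eta_k''$.

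**Proposition 3 (Genericity).** Fix $n,d\ge1$, lags $\tau>r$, a positive initial density, and any proper continuous $g$. Then $\mathcal P$ is a Baire space, and the three hypotheses of Theorem 1 hold on a dense $G_\delta$ subset of $\mathcal P$.

This includes the distance sensor $x_t=|z_t|$ in every dimension. By Lemma 1, no transition admits an encoder when $d<n$.

**Explicit systems.** In the next two results $n\ge2$, $r=0$ and $\tau=1$. The noises $\epsilon_{kt}$ are independent, with density proportional to $e^{-|u|^\beta}$ for some $\beta>2$. Yao et al. and Chen et al. use this generalized normal noise to illustrate sufficiency.

**Proposition 4 (One Sensor and Constant Noise Level).** For all $(A,c)\in\mathbb R^{n\times n}\times\mathbb R^n$ outside a proper algebraic subset, the model

$$
z_t=Az_{t-1}+b(c^\top z_{t-1})+\epsilon_t,\qquad x_t=c^\top z_t
$$

satisfies the three hypotheses for every bounded Lipschitz $b:\mathbb R\to\mathbb R^n$ and every positive initial density.

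**Proposition 5 (Nonlinear Dynamics with Observed Volatility).** Let $F$ be a homeomorphism of $\mathbb R^{n-1}$, and let $G:\mathbb R^{n-1}\to\mathbb R$ be proper and continuous. Suppose that the delay map $(G,G\circ F,\dots,G\circ F^k)$ is injective for some $k\ge1$. Write $z_t=(v_t,w_t)\in\mathbb R\times\mathbb R^{n-1}$, with independent initial values, and let $\rho\neq0$. Then the model

$$
v_t=\rho v_{t-1}+\epsilon_{1t},\qquad w_t=F(w_{t-1})+e^{v_{t-1}}\epsilon_{2:n,t},\qquad x_t=(v_t,G(w_t))
$$

satisfies the three hypotheses.

In each case, uniqueness holds among all weakly recoverable and observable models. The estimated model need not have the displayed form or the correct latent dimension.

## 5 Conclusion

A latent causal process can be identifiable even when its values cannot be computed from the data. Weak recoverability and observability determine the state space. The overlap of consecutive windows removes the dependence on context, and pairwise sufficiency separates the components. A single scalar time series can thus determine a latent system of any dimension.

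## Impact Statement

These results concern the exact law of the observations. We give no estimator, experiments or sample-size bounds. The histories used in Section 4 can be extremely rare, and Proposition 3 relies on perturbations in the tails, so identifiability does not imply accurate recovery from moderate samples.

Weak recoverability and observability are required of the estimated model as well as the true one, as the encoder is in Chen et al. We do not claim that these conditions are necessary for each individual model, or that they hold in the simulations of that paper. Observation noise and instantaneous causal relations are not treated.

# Appendix

## A1 Identifiability Theory

### A1.1 Separating the Components

Both theorems end with the following lemma.

**Lemma A1.** If two models are conjugate by $h$ and $\mathcal M$ satisfies pairwise sufficiency, then they are component-wise equivalent through $h$.

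*Proof.* Invariance of domain gives $\hat n=n$. The case $n=1$ is immediate, so let $n\ge2$. Fix a state $s^0$ and define

$$
a_k(u,s)=\eta_k(u,s)-\eta_k(u,s^0),\qquad
\hat a_k(u,s)=\hat\eta_k(u,h^{-1}(s))-\hat\eta_k(u,h^{-1}(s^0)).
$$

A homeomorphism preserves likelihood ratios. Thus (3) and continuity give, for all $\hat z$ and $s$,

$$
\sum_k a_k(h_k(\hat z),s)=\sum_k\hat a_k(\hat z_k,s). \tag{A1}
$$

By (4), at every $z$ and for all $k\ne l$, the functions $a_1',\dots,a_n',a_k'',a_l''$ of $s$ are linearly independent.

*Regularity.* Fix $\hat z$ and let $z=h(\hat z)$. Choose states $s^1,\dots,s^n$ for which the matrix $(a_k'(z_k,s^j))_{j,k}$ is invertible. The map $\Phi(u)=(\sum_k a_k(u_k,s^j))_{j\le n}$ is then a $C^2$ diffeomorphism near $z$. By (A1), $\Phi\circ h$ is $C^2$, so $h$ is $C^2$ near $\hat z$.

Hence $h$ is $C^2$ everywhere. Let $J$ be its Jacobian. The change of variables formula and continuity give

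$$\hat p(\hat z\mid\hat s)=p(h(\hat z)\mid h(\hat s))\,|\det J(\hat z)|,$$

so $J$ is everywhere invertible.

*Diagonalization.* For $i\ne j$, apply $\partial_i\partial_j$ to (A1):

$$
\sum_k a_k''J_{ki}J_{kj}+\sum_k a_k'\,\partial_i\partial_jh_k=0 .
$$

At a fixed $\hat z$, this is a relation between functions of $s$. Let $N_k$ be the class of $a_k''$ modulo $\operatorname{span}(a_1',\dots,a_n')$. The $N_k$ are pairwise linearly independent, and

$$
\sum_kN_kJ_{ki}J_{kj}=0\qquad(i\ne j). \tag{A2}
$$

Choose a linear functional $\ell_1$ that is nonzero on every $N_k$. The vectors $N_k/\ell_1(N_k)$ are distinct, so some linear functional $\ell_2$ takes distinct values on them. For $q=1,2$, put $D_q=\operatorname{diag}(\ell_q(N_1),\dots,\ell_q(N_n))$. By (A2), both matrices $J^\top D_qJ$ are diagonal. Hence so is

$$
(J^\top D_1J)^{-1}(J^\top D_2J)=J^{-1}(D_1^{-1}D_2)J .
$$

The columns of $J$ are therefore eigenvectors of a diagonal matrix with distinct entries. Since $J$ is invertible, it has exactly one nonzero entry in each row and column.

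The positions of these entries are locally constant in $\hat z$, hence constant on $\mathbb R^n$. Thus $h_k(\hat z)=T_k(\hat z_{\pi(k)})$. Each $T_k$ is a homeomorphism because $h$ is. ∎

### A1.2 Proof for Theorem 1

**Step 1: each true state is a mixture of estimated states.** Fix $s$. Weak recoverability gives times $t_j$ and observed events $E_j$ such that $\nu_j=\operatorname{Law}(s_{t_j}\mid E_j)$ converges weakly to $\delta_s$. Let $\hat\nu_j$ be the law of $\hat s_{t_j}$ given the same event in $\hat{\mathcal M}$. By (2) and observational equivalence,

$$
\hat\nu_j\hat Q=\operatorname{Law}(y_{t_j}\mid E_j)=\nu_jQ\longrightarrow Q_s .
$$

By Prokhorov's theorem and observability, $(\hat\nu_j)$ has a subsequential limit $\Lambda_s$. It satisfies $\Lambda_s\hat Q=Q_s$, and by injectivity it is the only probability measure that does.

If $s^j\to s$, the same reasoning shows that $(\Lambda_{s^j})$ is tight and has $\Lambda_s$ as its only limit point. Thus $s\mapsto\Lambda_s$ is a weakly continuous kernel. Exchanging the models gives a weakly continuous kernel $\hat\Lambda$ with $\hat\Lambda_{\hat s}Q=\hat Q_{\hat s}$.

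**Step 2: the mixtures are point masses.** Combining the two identities gives

$$
Q_s=\Big(\int\hat\Lambda_{\hat s}\,\Lambda_s(d\hat s)\Big)Q .
$$

By injectivity, the measure in parentheses is $\delta_s$. Hence $\hat\Lambda_{\hat s}=\delta_s$ for $\Lambda_s$-almost every $\hat s$. For any such $\hat s$ we have $\hat Q_{\hat s}=Q_s$, and therefore $\Lambda_s=\delta_{\hat s}$.

By symmetry, the two kernels are given by mutually inverse continuous maps. We obtain a homeomorphism $H:\mathbb R^{\hat nL}\to\mathbb R^{nL}$ with

$$
\hat Q_{\hat s}=Q_{H(\hat s)}. \tag{A3}
$$

**Step 3: $H$ preserves one step of the process.** For $s=(a_1,\dots,a_L)$, write $s\oplus z=(a_2,\dots,a_L,z)$. Let $\gamma(s,z)$ be $g$ applied to the first $r+1$ entries of $(a_1,\dots,a_L,z)$. For a bounded continuous $\varphi>0$ on $\mathbb R^d$, define the finite measure

$$
K_s^\varphi=\int\varphi(\gamma(s,z))\,\delta_{s\oplus z}\,p(z\mid s)\,dz .
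$$

By the Markov property, $K_s^\varphi Q$ is obtained from $Q_s$ by weighting with $\varphi$ of the first coordinate and then deleting that coordinate. The same holds in $\hat{\mathcal M}$, so (A3) gives

$$K^\varphi_{H(\hat s)}Q=\hat K^\varphi_{\hat s}\hat Q=(H_*\hat K^\varphi_{\hat s})Q.$$

The total masses agree. Normalizing and using injectivity, we get

$$
K^\varphi_{H(\hat s)}=H_*\hat K^\varphi_{\hat s}. \tag{A4}
$$

**Step 4: $H$ acts on each time step separately.** Write $H=(H_1,\dots,H_L)$ and take $\varphi=1$ in (A4). The left side is carried by the closed set $\{H(\hat s)\oplus z:z\in\mathbb R^n\}$. By positivity and continuity, $H(\hat s\oplus\hat z)$ lies in this set for every $\hat z$. That is,

$$
H_j(a_2,\dots,a_{L+1})=H_{j+1}(a_1,\dots,a_L)\qquad(1\le j<L) \tag{A5}
$$

for all $a_1,\dots,a_{L+1}$. Iterating in the two directions gives

$$
H_j(a_{1:L})=H_1(a_{j:L},0,\dots,0)=H_L(0,\dots,0,a_{1:j}).
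$$

So $H_j$ depends only on $a_j$, and (A5) shows that it is the same function $h$ for every $j$. Since $H=h\times\dots\times h$ is a homeomorphism, so is $h$.

**Step 5: conjugacy.** With $\varphi=1$, (A4) is now the transition identity in (3). For general $\varphi$, comparing densities in (A4) gives

$$\varphi(\gamma(h(\hat s),h(\hat z)))=\varphi(\hat\gamma(\hat s,\hat z))$$

for almost every $\hat z$, hence for every $\hat z$. The functions $\varphi$ separate points, so the mixing identity in (3) follows.

Finally, the initial laws satisfy $\nu_0Q=\hat\nu_0\hat Q=(H_*\hat\nu_0)Q$, so $\nu_0=H_*\hat\nu_0$. Together with (3), this gives equality of the joint laws. Lemma A1 completes the proof. ∎

### A1.3 Proof for Theorem 2

Put $\kappa=\mu+r$ and work on the probability space of $\hat{\mathcal M}$. For $t>\kappa$ define

$$z_t=m(x_{t-\mu:t})=e(\hat z_{t-\kappa:t}),$$

where $e$ is the continuous map obtained by composing $m$ with $\hat g$. By observational equivalence, $(z_t)_{t>\kappa}$ and $x$ have the same joint law as in $\mathcal M$.

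At $t=\kappa+L$, both $s_t$ and $\hat s_t$ are functions of $x_{r+1:t}$. By (2), both $Q_{s_t}$ and $\hat Q_{\hat s_t}$ are versions of the conditional law of $y_t$ given $x_{r+1:t}$. Therefore

$$
Q_{s_{\kappa+L}}=\hat Q_{\hat s_{\kappa+L}} \tag{A6}
$$

almost surely, and by continuity for every value of $\hat z_{1:\kappa+L}$.

**Removing the context.** Let $k\ge0$ be minimal such that $e$ depends only on its last $k+1$ arguments, and suppose $k\ge1$. Then there are two paths $\hat z_{1:\kappa+L}$ that differ only at time $\kappa+1-k$ and give different values of $z_{\kappa+1}$. They give equal values of $z_t$ for $t>\kappa+1$.

Their states $s_{\kappa+L}$ thus differ exactly in the oldest entry, while their states $\hat s_{\kappa+L}$ coincide. This contradicts (A6) and lag relevance. Hence $z_t=h(\hat z_t)$ for a continuous $h$.

**Conjugacy.** For large $t$, we have $x_t=g(z_{t-r:t})$ almost surely, which gives the mixing identity in (3). It also gives $\hat z_t=\hat e(z_{t-\kappa:t})$, where $\hat e$ composes $\hat m$ with $g$. Both latent processes have full support, so

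$$
\hat e(h(a_0),\dots,h(a_\kappa))=a_\kappa,\qquad h(\hat e(b_0,\dots,b_\kappa))=b_\kappa
$$

for all arguments. Thus $b\mapsto\hat e(h(0),\dots,h(0),b)$ is a continuous inverse of $h$.

The process $(z_t)_{t>\kappa}$ has both $p(\cdot\mid s)$ and $h_*\hat p(\cdot\mid h^{-1}(s))$ as transition kernels. Both are weakly continuous in $s$, so they agree everywhere. The models are conjugate, and Lemma A1 applies.

**The criteria for lag relevance.** If $r=0$, the first coordinate under $Q_s$ is $g$ of the oldest entry of $s$, and $g$ is injective by Lemma 1.

If $\tau>r$, then $x_{L+1}=g(z_{L+1-r:L+1})$ does not involve $z_1$, and it is injective in $z_{L+1}$ by Lemma 1. With $z_{2:L}$ fixed, different laws of $z_{L+1}$ therefore give different laws of $x_{L+1}$. ∎

### A1.4 Proof for Proposition 1

Let $\sigma(u)=1/(1+e^{-u})$ and $S_t=\sum_{k=1}^4z_{kt}$. At time $t$, write

$$
a=z_{1,t-1},\qquad b=S_{t-2},\qquad\theta=\sigma(a)\sigma(a+b)\in(0,1).
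$$

**The true model.** Use the Gaussian transition (5) with $\xi_k=\sin kb$ and

$$
\lambda=\big(2+\cos2b,\ \ 2+\cos3b,\ \ (2+\cos b)(1-\theta),\ \ (2+\cos b)(1+\theta)\big).
$$

Running it from $z_{-1}=z_0=0$ gives $z_{1:2}$ a smooth positive density. Let

$$
x_t=\big(z_{1t},\ z_{2t},\ z_{3t}+z_{4t},\ \sigma(z_{1,t-1})(z_{3t}-z_{4t})\big).
$$

Then $z_t$ is a smooth function of $x_{t-1:t}$.

Fix $z_t$ and $a$. As functions of $b$, the nine functions $1,\eta_k',\eta_k''$ have the same span as

$$1,\quad\cos b,\ \cos 2b,\ \cos3b,\quad\sin b,\dots,\sin4b,\quad(2+\cos b)\theta.$$

The last function is positive and tends to $0$ as $b\to-\infty$, so it is not periodic. All nine are therefore linearly independent. Consequently, so are the eight derivatives $\partial_b\eta_k'$ and $\partial_b\eta_k''$.

For each $l$, these derivatives are the entries of the vector $\mathbf v_{lt}$ of Chen et al., since $\partial b/\partial z_{l,t-2}=1$. Hence eight values of $z_{l,t-2}$ give linearly independent vectors $\mathbf v_{lt}$. This is their sufficiency assumption.

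**The estimated model.** Define

$$
\hat z_t=\big(z_{1t}+S_{t-1},\ \ z_{2t}-S_{t-1},\ \ (1-\theta)z_{3t}+(1+\theta)z_{4t},\ \ \theta(z_{3t}-z_{4t})\big).
$$

This is a smooth function of $x_{t-3:t}$. Given the past, it is an affine function of $z_t$ with determinant $-2\theta\ne0$. It is thus conditionally Gaussian and nondegenerate. Its components are conditionally independent, because

$$
\operatorname{Cov}(\hat z_{3t},\hat z_{4t}\mid\text{past})=\theta\Big(\frac{1-\theta}{\lambda_3}-\frac{1+\theta}{\lambda_4}\Big)=0 .
$$

We have $\sum_k\hat z_{kt}=S_t$ and $\hat z_{1,t-1}=a+b$. So $a$, $b$ and $S_{t-1}$ are smooth functions of $\hat z_{t-2:t-1}$, and $\hat z$ has a transition of the form (1) with $\tau=2$. Moreover,

$$
x_t=\big(\hat z_{1t}-S_{t-1},\ \ \hat z_{2t}+S_{t-1},\ \ \hat z_{3t}+\hat z_{4t},\ \ \hat z_{4t}/\sigma(\hat z_{1,t-1})\big)
$$

is a smooth function of $\hat z_{t-1:t}$.

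The two models produce the same observations. Yet for every past, each of $\hat z_{3t},\hat z_{4t}$ depends on both $z_{3t}$ and $z_{4t}$. ∎

The proof of Chen et al. concludes that $\partial z_t/\partial\hat z_t$, taken with the past fixed, has one nonzero entry per row. It treats this Jacobian as independent of $z_{t-r-1}$. In the example, the Jacobian depends on $z_{t-2}$ through $\theta$. (Their statement also lists $x_t$ in the context, but fixing $x_t$ as well would make both latent vectors constant.)

### A1.5 Proof for Proposition 2

**Without observability.** The models of Proposition 1 have encoders, so they are weakly recoverable. The true model satisfies (4). The mixing identity in (3) would force $m(x_{t-\mu:t})=h(\hat z_t)$, which is impossible for a component-wise $h$.

**Without weak recoverability.** Start time at $0$ and let

$$
z_{1t}=z_{2,t-1}+\epsilon_{1t},\qquad z_{2t}=\tfrac12z_{1,t-1}+\epsilon_{2t},\qquad x_t=z_{1t},
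$$

with noise densities proportional to $e^{-u^4}$ and $e^{-2u^4}$. Let $z_{1,0}$ and $\zeta$ be independent standard normals, independent of the noises, and put $z_{2,0}=\zeta+\epsilon_{2,0}$.

The noises enter $x$ only through the independent sums $\epsilon_{2,t-1}+\epsilon_{1t}$. Exchanging the two noise laws therefore gives an observationally equivalent model.

In both models, $(x_0,x_1)=z_0+(0,\epsilon_{11})$ and the conditional mean of $z_t$ ranges over $\mathbb R^2$. Observability and sufficiency follow exactly as in Appendix A2.2. The models are not conjugate, because $\operatorname{Var}(x_{t+1}\mid z_t)$ is a different constant in each.

**With $n+2$ functions.** Take $n\ge2$, $r=0$, $\tau=1$ and $g=\mathrm{id}$. Use (5) with $\lambda_k=\alpha_0$ for all $k$, where $1,\alpha_0,\xi_1,\dots,\xi_n$ are linearly independent. The shortened list (4) is then linearly independent.

For any orthogonal matrix $O$, the process $\hat z_t=Oz_t$ with $\hat g=O^\top$ is an observationally equivalent model. Both models observe the state through a homeomorphism, so both are weakly recoverable and observable. The only conjugacy is $h=O^\top$, which need not be component-wise. ∎

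## A2 Identifiable Model Classes

### A2.1 Proof for Proposition 3

Here $L=\tau>r$.

**The space $\mathcal P$.** The tuples $\eta$ with $\eta_k,\eta_k',\eta_k''$ continuous form a Fréchet space. Those with $\int e^{\eta_k(u,s)}du\le1$ for all $k,s$ form a closed subset, by Fatou's lemma. Within this subset, Dini's theorem shows that $\eta\in\mathcal P$ exactly when, for every integer $j\ge1$, some $M$ satisfies

$$\min_k\ \min_{|s|\le j}\int_{-M}^Me^{\eta_k(u,s)}du>1-1/j.$$

For each $j$ this is an open condition. So $\mathcal P$ is a $G_\delta$ subset of a complete metric space, and hence a Baire space.

By Scheffé's lemma, the law of $z_{1:t}$ is continuous in $\eta\in\mathcal P$ in total variation. Likewise, $p(\cdot\mid s)$ is jointly continuous in $(\eta,s)$ in total variation. We show that each hypothesis follows from countably many open dense conditions.

**Patching.** Let $C_j$ be finitely many disjoint closed subsets of $\{|s|>M\}$, and let $q_j=\prod_kq_{jk}$ be product Gaussian densities. Choose continuous $\chi_j$ with values in $[0,1]$, with disjoint supports in $\{|s|>M\}$, and with $\chi_j=1$ on $C_j$. Replace $p_k$ by

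$$\Big(1-\sum_j\chi_j(s)\Big)p_k(u\mid s)+\sum_j\chi_j(s)q_{jk}(u).$$

The new transition lies in $\mathcal P$, equals $q_j$ on $C_j$, and equals $p$ for $|s|\le M$. It therefore tends to $p$ as $M\to\infty$.

**Sufficiency.** Consider the condition that all $2n+1$ functions $1,\eta_k',\eta_k''$ are linearly independent at every $z$ in a given closed ball. By compactness it is witnessed by finitely many nonvanishing determinants, so it is open.

For density, patch at $2n+1$ distant points with the laws $N(0,I)$, $N(e_k,I)$ and $N(0,I+e_ke_k^\top)$, where $e_k$ are the coordinate vectors. Relative to the first law, the vector $(\eta',\eta'')$ changes by $(e_k,0)$ and by $\frac12(z_ke_k,e_k)$. These $2n$ vectors are linearly independent at every $z$.

**Weak recoverability.** Fix a rational $\varepsilon>0$ and a product $U=U_1\times\dots\times U_L$ of rational balls. The existence of suitable $t$ and $E$ is an open condition, by continuity in total variation.

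For density, let $K_R$ be the set of initial states for which $|x_t|\le R$ whenever $r<t\le L$. It is compact, since $g$ is proper and $L>r$. Choose $R$ with $P(s_L\in K_R)>0$. Let $\rho$ bound the norms of all entries of the points of $K_R$ and $U$.

For $M>\rho$, let $M'$ be the maximum of $|g|$ over arguments whose entries have norm at most $M+1$. The observed event

$$E=\{s_L\in K_R,\ |x_{L+1}|>M'\}$$

forces $|z_{L+1}|>M+1$. By properness, it has positive probability under every transition in $\mathcal P$.

For $j=1,\dots,L$, patch on the set

$$C_j=\{(a_1,\dots,a_L):|a_j|\ge M+1,\ |a_i|\le\rho\text{ for }i\ne j\}$$

with a Gaussian that gives $U_{L+1-j}$ mass greater than $1-\varepsilon/L$. On $E$ we have $s_{L+1}\in C_L$. If $z_{L+2}\in U_1$, then $s_{L+2}\in C_{L-1}$, and so on. A union bound gives $P(s_{2L+1}\in U\mid E)>1-\varepsilon$. Letting $M\to\infty$ proves density.

**Observability.** Tightness follows from properness. Fix a countable family of continuous functions $\varphi:\mathbb R^{nL}\to[0,1]$ whose integrals determine probability measures. For each such $\varphi$, integer $R$ and rational $\varepsilon>0$, consider the condition that some bounded continuous $\psi$ satisfies

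$$
\sup_{s\in K_R}\big|\mathbb E[\psi(x_{L+1})\mid s_L=s]-\varphi(s)\big|<\varepsilon . \tag{A7}
$$

It is open, by joint continuity and the compactness of $K_R$.

For density, take $0<\delta<1$ and replace $p_1(u\mid s)$ by

$$(1-\delta\varphi(s))\,p_1(u\mid s)+\delta\varphi(s)\,N(u;M,1).$$

As $\delta\to0$, the new transition tends to $p$ in $\mathcal P$, uniformly in $M$.

The original laws of $x_{L+1}$ given $s\in K_R$ are tight. For fixed $\delta$, we can therefore choose a continuous $\chi:\mathbb R^d\to[0,1]$ that equals $1$ outside a ball and has mean less than $\delta\varepsilon/2$ under each of these laws. By properness, for large $M$ its mean under the added mixture component exceeds $1-\varepsilon/2$, uniformly in $s$. Then $\psi=\chi/\delta$ satisfies (A7).

Now suppose all the conditions (A7) hold. The event $\{s_L\in K_R\}$ is observed, so $\nu Q$ determines $\mathbb E[1_{K_R}(s_L)\psi(x_{L+1})]$ for every $\psi$. By (A7), it determines every $\int_{K_R}\varphi\,d\nu$. Letting $R\to\infty$ shows that it determines $\nu$. ∎

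### A2.2 Proof for Proposition 4

Start time at $0$. Let $\sum_{j=0}^n\lambda_ju^j$ and $\sum_{j=0}^nq_ju^j$ be the characteristic polynomials of $A$ and $A^n$. Define $w=(w_1,\dots,w_n)\in\mathbb R^{n^2}$ by

$$w_i^\top=\sum_{j=i}^n\lambda_j\,c^\top A^{j-i}.$$

We require that:

- the rows $c^\top,c^\top A,\dots,c^\top A^{n-1}$ are linearly independent;
- all $q_j$ are nonzero, so that in particular $A$ is invertible;
- all entries of $w$ are nonzero.

Each requirement is the nonvanishing of polynomials in $(A,c)$. All hold when $c=(1,\dots,1)$ and $A$ is diagonal with distinct positive entries $a_k$. In that case, the $k$th entry of $w_i$ is the coefficient of $u^{i-1}$ in $\prod_{l\ne k}(u-a_l)$. So only a proper algebraic subset is excluded.

The observations satisfy

$$
x_j-\sum_{i=1}^jc^\top A^{j-i}b(x_{i-1})=c^\top A^jz_0+\sum_{i=1}^jc^\top A^{j-i}\epsilon_i. \tag{A8}
$$

Solving the equations with $j<n$ gives a continuous function $D$ and a linear map $B$ such that

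$$
D(x_{0:n-1})=z_0+B\epsilon, \tag{A9}
$$

where $\epsilon=\epsilon_{1:N}$ and $N=n(n+1)$.

Summing (A8) with weights $\lambda_j$ eliminates $z_0$, by the Cayley–Hamilton theorem. After a shift in time, we see that each

$$
W_j=\langle w,\epsilon_{jn+1:(j+1)n}\rangle,\qquad j=0,\dots,n,
$$

is a function of $x_{0:N}$.

**Observability.** By (A9), $\nu Q$ determines the convolution of $\nu$ with the law of $B\epsilon$. The characteristic function of $B\epsilon$ is real analytic and equals $1$ at the origin, so it is nonzero on a dense set. Hence $\nu$ is determined. Tightness follows from $z_0=D-B\epsilon$.

**Sufficiency.** The map $s\mapsto As+b(c^\top s)$ is a bounded continuous perturbation of an invertible linear map. By Brouwer's fixed point theorem it is onto, so $u=z-As-b(c^\top s)$ ranges over $\mathbb R^n$. Up to nonzero constants,

$$\eta_k'=\operatorname{sgn}(u_k)|u_k|^{\beta-1},\qquad\eta_k''=|u_k|^{\beta-2}.$$

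Together with $1$, these $2n$ functions are linearly independent.

**Large values of $W_j$ reveal the noise.** Let $V(y)=\sum_i|y_i|^\beta$ on $\mathbb R^{n^2}$. Take $e_i\propto\operatorname{sgn}(w_i)|w_i|^{1/(\beta-1)}$, where $i$ now indexes scalar entries, normalized so that $\langle w,e\rangle=1$. Every $e_i$ is nonzero, and $\nabla V(ae)$ is parallel to $w$.

Given $W_j=a\neq0$, the $j$th noise block is $ae+u$ with $u\in w^\perp$. The density of $u$ is proportional to $\exp(-\Delta_a(u))$, where

$$
\Delta_a(u)=V(ae+u)-V(ae)=\sum_i|ae_i|^{\beta-2}u_i^2\,\vartheta\!\Big(\frac{u_i}{ae_i}\Big),\qquad
\vartheta(v)=\frac{|1+v|^\beta-1-\beta v}{v^2}.
$$

The function $\vartheta$ extends continuously to $0$, is positive, and tends to infinity at $\pm\infty$. So there are $c_1,c_2>0$ such that $\Delta_a(u)\ge c_1|a|^{\beta-2}|u|^2$ for all $u$, and $\Delta_a(u)\le c_2|a|^{\beta-2}|u|^2$ when $|u|\le1\le|a|$. Rescaling $u$ gives

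$$
P(|u|>\delta\mid W_j=a)\le
\frac{\int_{|v|>\delta|a|^{\beta/2-1}}\exp(-c_1|v|^2)\,dv}{\int_{|v|\le1}\exp(-c_2|v|^2)\,dv}
\longrightarrow0\qquad(|a|\to\infty), \tag{A10}
$$

where the integrals are over $w^\perp$.

**Weak recoverability.** Let $\epsilon^R$ be the noise sequence whose $j$th block is $Rq_{n-j}e$, and let

$$E_R=\{|W_j-Rq_{n-j}|<1/R\text{ for }j=0,\dots,n\}.$$

This observed event has positive probability and is independent of $z_0$. The blocks are independent and all $q_j$ are nonzero. Hence (A10) shows that, conditionally on $E_R$, $\epsilon-\epsilon^R\to0$ in probability as $R\to\infty$.

Write $z_N=\Psi(z_0,\epsilon)$. The map $\Psi$ is Lipschitz, say with constant $C$. The linear contribution of $\epsilon^R$ to $z_N$ is

$$
R\Big(\sum_{j=0}^nq_{n-j}(A^n)^{n-j}\Big)\sum_{i=1}^nA^{n-i}e^{(i)}=0,
$$

where $e^{(1)},\dots,e^{(n)}\in\mathbb R^n$ are the blocks of $e$. Thus $\Psi(z_0,\epsilon^R)-A^Nz_0$ is bounded uniformly in $z_0$ and $R$.

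Fix a target $z^*$. Brouwer's theorem gives points $\zeta_R$, in a ball independent of $R$, with $\Psi(\zeta_R,\epsilon^R)=z^*$. For $\delta>0$, consider the observed event

$$E_R'=\{|D(x_{0:n-1})-B\epsilon^R-\zeta_R|<\delta\}.$$

By (A9) and the full support of $z_0$, we have $\liminf_RP(E_R'\mid E_R)>0$. Therefore $\epsilon-\epsilon^R\to0$ in probability also conditionally on $E_R\cap E_R'$. On this event, $|z_0-\zeta_R|<\delta+|B(\epsilon-\epsilon^R)|$. It follows that

$$P\big(|z_N-z^*|<2C\delta\ \big|\ E_R\cap E_R'\big)\to1.$$

Since $z^*$ and $\delta$ are arbitrary, the model is weakly recoverable. ∎

### A2.3 Proof for Proposition 5

Start time at $0$, and write $\epsilon'_t=\epsilon_{2:n,t}$. The delay map is a proper continuous injection, hence a homeomorphism onto a closed set. By Tietze's theorem it has a continuous left inverse $D$ defined on all of $\mathbb R^{k+1}$. Put

$$\tilde w_t=D(G(w_t),\dots,G(w_{t+k})),$$

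which is a function of $x_{t:t+k}$.

**Weak recoverability.** For an open interval $I$, let $E_M=\{v_0,\dots,v_{k-1}\le-M,\ v_k\in I\}$. This event has positive probability and is independent of $(w_0,\epsilon')$. Conditionally on it, $w_j-F^j(w_0)\to0$ in probability for $j\le k$ as $M\to\infty$.

Hence both $w_k$ and $F^k(\tilde w_0)$ differ from $F^k(w_0)$ by quantities that tend to $0$ in probability. The law of $F^k(w_0)$ has full support. So for any target $w^*$ and any $\delta>0$, the observed event $\{|F^k(\tilde w_0)-w^*|<\delta\}$ has conditional probability bounded away from $0$ for large $M$. Given both events, $v_k\in I$ and $|w_k-w^*|<2\delta$ with probability tending to $1$.

**Observability.** The mixing function is proper, which gives tightness. For an arbitrary initial law $\nu$, reweight the process by

$$\frac{1\{v_1,\dots,v_k\le-M\}}{P(v_1,\dots,v_k\le-M\mid v_0)}.$$

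This weight is a function of the observations and does not depend on $\nu$. It leaves the law of $(v_0,w_0,\epsilon')$ unchanged. Under the reweighted laws, $\tilde w_1-w_1\to0$ in probability as $M\to\infty$.

Thus $\nu Q$ determines the law of $(v_0,w_1)=(v_0,F(w_0)+e^{v_0}\epsilon_1')$. Conditioning on $v_0$ and deconvolving as in Appendix A2.2 gives the law of $(v_0,F(w_0))$, and hence $\nu$.

**Sufficiency.** As $s=(v,w)$ varies, $u=(z_1-\rho v,\ z_{2:n}-F(w))$ ranges over $\mathbb R^n$. The derivatives $\eta_i',\eta_i''$ are those of Appendix A2.2, multiplied by $e^{-\beta v}$ when $i\ge2$.

In a linear relation, fixing $v$ and varying $u_{2:n}$ shows that the coefficients with $i\ge2$ vanish. Varying $u_1$ then shows that the remaining three vanish. ∎

## A3 Related Work

### A3.1 Nonlinear ICA for Time Series

The mixed-derivative identity in Lemma A1 follows Hyvärinen et al. (2019), Yao et al. (2022) and Chen et al. (2024). They solve it as a linear system in $2n$ unknowns.

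Uniqueness of joint diagonalization under a pairwise condition is classical in linear source separation (Pham & Cardoso, 2001; Afsari, 2008). Related eigenvalue arguments for invertible nonlinear mixing appear in Schell & Oberhauser (2021) and Wang et al. (2026). Lemma A1 applies this idea to the second derivatives of the log-transition, taken modulo the first derivatives.

### A3.2 Non-invertible Observation

Fu et al. (2026) and Li et al. (2025) build on the spectral method of Hu & Schennach (2008). They allow observation noise, which we do not. They require distinct latent values to give distinct laws of $x_t$, and for $x_t=g(z_t)$ this means that $g$ is injective.

Gao & Sick (2026) use known measurement patterns and a mode in which every factor is measured. Ren et al. (2026) study generic mixtures of latent Hawkes-type processes. Wang & Seigal (2024) characterize identifiability in overcomplete linear ICA.

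### A3.3 Hidden Markov Models and State Reconstruction

The convex view of finite hidden Markov realizations goes back to Heller (1965). Weak recoverability is an approximate, continuous-state analogue of separability in nonnegative matrix factorization (Donoho & Stodden, 2003). It is similarly related to anchor observations (Stratos et al., 2016) and to synchronization (Travers & Crutchfield, 2011). Steps 1 and 2 of Theorem 1 adapt the extreme-point idea behind separability and anchors.

The injectivity part of observability follows van Handel (2009). The delay map in Proposition 5 is that of Takens (1981). The concentration of light-tailed summands given a large sum, proved in (A10) in the form we need, is a known phenomenon (Frisch & Sornette, 1997).
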